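# When Is a Stochastic Input Layer as Good as a Fully Bayesian Network?

Claude

*Autonomous unpublished manuscript*

## Abstract

We ask which weights of a Bayesian neural network can be frozen without changing its exact posterior predictive. Our main result covers every classifier whose input layer is dense with a Gaussian prior and whose later layers have gradients with bounded fourth moment. The architecture, size and prior of those layers are otherwise arbitrary. Suppose the data follow the model, the inputs are nearly orthogonal unit vectors in dimension $d$, and there are $N\le d^{1+o(1)}$ observations. We prove that freezing everything except the input layer at one posterior sample changes the predictive distribution by a vanishing KL divergence, on average over sample sizes up to $N$. This range is sharp. For uniform inputs, class probabilities bounded below and $N=d^{1+\alpha}$ with $0<\alpha<1$, the worst-case divergence is of order $\alpha$. For well-specified ReLU regression networks of fixed depth, the later layers can be frozen at random initialisation. With isotropic unit-norm inputs, $k$ stochastic input neurons and a stochastic output bias then incur excess log-loss $O(1/N+1/k+N/(kd))$ per observation.

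## 1 Introduction

Bayesian neural networks (BNNs) average over all their weights, whereas many practical methods freeze most of them. Sharma et al. (2023) argued that little is lost by freezing. In their opening experiment, inference over the first layer alone gave uncertainty comparable to inference over the whole network. They also proved that networks with a few random biases can approximate any conditional distribution that has a continuous generator.

That theorem concerns what a network can represent. It leaves open whether *Bayesian inference* over a subset of the weights gives the *same predictions* as inference over all of them, and which subset to choose. The second question is still described as open (Linhard and Filippone, 2026). Both are difficult because the posterior of a finite nonlinear network has no usable closed form.

We show that, in high dimensions, there is an answer that does not depend on the architecture: keep the input layer stochastic. The deeper layers may have far more parameters than there are observations, and their posterior may be highly multimodal. Even so, the labels carry almost no information about them.

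All our results concern exact inference, with data drawn from the model. Our contributions are:

1. **A theorem for arbitrary architectures (§4).** Under a gradient moment condition and for nearly orthogonal inputs, a stochastic input layer recovers the full predictive on average when $N\le d^{1+o(1)}$. If the gradient spectrum consists of a few spikes and a flat bulk, the range for uniform inputs extends to $N=o(d\min\{d,w\})$, where $w$ is the width of the input layer.
2. **Untrained frozen layers (§5).** For ReLU regression networks, we bound the loss from freezing the later layers at initialisation, for any unit-norm inputs.
3. **Converses (§6).** The exponent in the first range is sharp, and the limit $dw$ in the second is sharp up to a logarithm. For non-degenerate networks with $N=O(d)$, a subset of $o(N)$ Gaussian weights with bounded gradients, such as a narrow last layer, cannot suffice.

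## 2 Background

We observe $(x_n,y_n)_{n\le N}$ and write $X=(x_n)$, $Y=(y_n)$, and $\mathcal D_{<n}$ for the first $n-1$ pairs. Throughout, $|\cdot|$ is the Euclidean norm, $\|\cdot\|_F$ is the Frobenius norm, and $I$ denotes mutual information.

**Bayesian Neural Networks.** A BNN has a prior over parameters $\Theta$ and predicts with $p(\cdot\mid x_n,\mathcal D_{<n})$. We take the inputs to be i.i.d., except in §5, and generate the labels from an independent draw of $\Theta$ from the prior. The fully stochastic network is then the optimal predictor under log-loss.

**Partially Stochastic Networks.** Split $\Theta$ into a stochastic part $\Theta_S$ and a frozen part $\Theta_D$. We study a two-stage procedure. First draw one value $\Theta_D'$ from the posterior given $\mathcal D_{<n}$. Then hold it fixed and perform exact inference over $\Theta_S$. Define the *freezing gap*

$$
\Delta_N(S)=\frac1N\sum_{n=1}^N \mathbb E\,\mathrm{KL}\big(p(\cdot\mid x_n,\mathcal D_{<n},\Theta_D')\,\big\|\,p(\cdot\mid x_n,\mathcal D_{<n})\big).
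$$

The pairs $(\mathcal D_{<n},\Theta_D')$ and $(\mathcal D_{<n},\Theta_D)$ have the same law. The $n$th summand is therefore $I(\Theta_D;y_n\mid x_n,\mathcal D_{<n})$, and the chain rule gives

$$
\Delta_N(S)=\tfrac1N\, I(\Theta_D;Y\mid X). \tag{1}
$$

If all class probabilities are at least $\eta$, the average excess log-loss of the partially stochastic network is at most $2\Delta_N(S)/\eta$. This follows from

$$
\tfrac12|p-q|^2\le \mathrm{KL}(p\|q)\le |p-q|^2/\min_i q_i. \tag{2}
$$

## 3 Related Work

**Partial Stochasticity.** Sharma et al. (2023) and Linhard and Filippone (2026) give conditions for universal approximation. Daxberger et al. (2021), Raha et al. (2026) and Wilson et al. (2026) compare subnetwork or last-layer inference with full inference after linearising the network. At infinite width, last-layer inference and full inference lead to the same Gaussian process (Lee et al., 2019; Hron et al., 2020). Our main theorem uses neither linearisation nor a Gaussian process limit.

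**Bayes-Optimal Learning.** The closest earlier result is that of Camilli et al. (2025), who proved a conjecture of Cui et al. (2023). They treat multilayer perceptrons with Gaussian inputs, i.i.d. Gaussian weights and smooth odd activations. When $N=o(d_{\min}^{3/2})$, where $d_{\min}$ is the smallest input or hidden dimension, they show that the mutual information per sample matches that of a generalised linear model. Aubin et al. (2018) analyse networks with a bounded number of hidden units. These works study particular architectures and do not compare partial with full stochasticity.

**Tools.** We use the Maurey–Pisier interpolation (Pisier, 1986), information bounds on conditional means in the style of Xu and Raginsky (2017), and the covering bound of Yang and Barron (1999). The matrix $M_g$ below is the active subspace matrix of Constantine et al. (2014). Other borrowed arguments are credited where they appear.

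## 4 Sufficiency of a Stochastic Input Layer

Consider classification with $K$ classes. The network outputs the probability vector $g(Wx)$, where $W\in\mathbb R^{w\times d}$ is the input layer. The function $g$ is the rest of the network, including all biases, and is random because its parameters have a prior. We assume the following.

- **(A1)** The inputs are i.i.d. unit vectors.
- **(A2)** The entries of $W$ are i.i.d. $\mathcal N(0,1)$ and independent of the other parameters.
- **(A3)** The function $g$ is locally Lipschitz. With $z\sim\mathcal N(0,I_w)$ and $b(g)=\mathbb E_z\|\nabla g(z)\|_F^4$, we have $\mathbb E\,b(g)\le B^4$.

For two independent inputs, put $m_j=\mathbb E(x\cdot x')^j=\|\mathbb E x^{\otimes j}\|_F^2\ge0$. For inputs uniform on the sphere or on $\{\pm d^{-1/2}\}^d$,

$$m_2=1/d,\qquad m_3=0,\qquad m_4\le 3/d^2.$$

Let $\lambda_1\ge\lambda_2\ge\cdots$ be the eigenvalues of $M_g=\mathbb E_z[\nabla g(z)^\top\nabla g(z)]$, and set

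$$t_k(g)=\sum_{i>k}\lambda_i^2,\qquad T_k=\mathbb E\,t_k(g).$$

Since $t_k(g)\le\lambda_{k+1}\operatorname{tr}M_g\le(\operatorname{tr}M_g)^2/(k+1)$, every network satisfies

$$T_k\le B^4/(k+1). \tag{3}$$

Write $\Delta_N^{\rm in}$ for the freezing gap when only $W$ is stochastic.

**Theorem 1 (Input-Layer Inference Recovers the Full Predictive).** *Assume (A1)–(A3). For integers $N\ge2$ and $k\ge0$, let*

$$
\varepsilon=\frac{\log(k+2)}{\log N}+\sqrt{N\,(m_2T_k+m_3+m_4)} .
$$

*Then $\Delta_N^{\rm in}\le C\sqrt\varepsilon$. If all class probabilities are at least $\eta$, then $\Delta_N^{\rm in}\le C\varepsilon/\eta$. The constant $C$ depends only on $K$ and $B$.*

**Corollary 1.** *Fix $K$ and $B$ and let $N\to\infty$, allowing the architecture, prior and input distribution to vary with $N$. Then $\Delta_N^{\rm in}\to0$ in each of these cases.*

*(i) $Nm_2\le N^{o(1)}$ and $N(m_3+m_4)\to0$. For uniform inputs, this holds whenever $N\le d^{1+o(1)}$.*

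*(ii) The inputs are uniform, $T_k=O(1/w)$ for some $k\le N^{o(1)}$, and $N=o(d\min\{d,w\})$.*

Part (ii) is immediate. For (i), take $k=\lceil(1+Nm_2)\log N\rceil$ and use (3). All other proofs are in the Supplement.

The theorem rests on a reduction that holds for each fixed $g$. Rotate $\mathbb R^w$ so that $M_g$ is diagonal with decreasing entries; this preserves the law of $W$. If $w<k$, add unused coordinates. Write $z=(u,v)$ with $u\in\mathbb R^k$, and let $V$ consist of the first $k$ rows of $W$. Define the *core* of $g$ by

$$\bar g(u)=\mathbb E_v\, g(u,v).$$

**Lemma 1 (Reduction to the Core).** *Assume (A1) and (A2), and fix a locally Lipschitz $g$ with $b(g)<\infty$. For every $n\le N$,*

$$
\mathbb E\,\big|p(\cdot\mid x_n,\mathcal D_{<n},V,g)-\bar g(Vx_n)\big|^2\le
\delta(g):=4\sqrt{N\log K\,\big(m_2t_k(g)+(m_3+m_4)\,b(g)\big)} .
$$

The core need not approximate $g$, and the discarded directions may carry most of its variance. The lemma says that their contribution cannot be learnt from $N$ labels, so it acts as independent label noise. The labels therefore depend on $g$ essentially through a function of $k$ variables. For $k\le N^{o(1)}$, such functions can be described to vanishing error with $o(N)$ nats, however large the network is. Identity (1) then gives the theorem.

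The same reduction shows that an exact posterior sample is not essential. Any frozen network with approximately the right core will do, even one of a different architecture. Let $P_g$ be the law of $Y$ given $X$ and $g$, with $W$ integrated out.

**Proposition 1 (Only the Core Must Be Right).** *Let $g$ and $g'$ be as in Lemma 1, with all class probabilities at least $\eta$. Then*

$$
\tfrac1N\,\mathbb E\,\mathrm{KL}(P_g\|P_{g'})\le\sqrt K\log(1/\eta)\Big(\sqrt{\delta(g)}+\sqrt{\delta(g')}+\|\bar g-\bar g'\|_{L^2}\Big),
$$

*where the norm is taken under $\mathcal N(0,I_k)$.*

The left side is the average excess log-loss from freezing $g'$ in place of the true network $g$.

**Discussion of Assumptions.** Condition (A3) says that gradients do not explode under the prior. It allows dependent and non-Gaussian priors, hyperpriors, bottlenecks, skip connections and attention, provided the moment bound holds. Condition (A2) excludes a convolutional first layer. The conditions on $m_j$ require inputs of high effective dimension, but they do not require Gaussianity or rotational symmetry.

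**Comparison to Previous Results.** The networks of Camilli et al. (2025) reduce to a model with one linear feature. Lemma 1 reduces an arbitrary network to a model with $k$ features and a nonlinear link. It therefore also covers models that learn several first-layer features from $N\propto d$ observations, such as committee machines with smooth units. For flat gradient spectra and $w\propto d$, it applies up to $N=o(d^2)$.

## 5 Must the Frozen Layers Be Trained?

For standard ReLU networks they need not be. Let $\phi(t)=\max(t,0)$ and

$$
z^1=Wx,\qquad z^{\ell+1}=\sqrt{2/w_\ell}\;W^{\ell+1}\phi(z^\ell)+b^{\ell+1}\quad(1\le\ell\le L),\qquad y=z^{L+1}+\sigma\xi. \tag{4}
$$

Here $z^\ell\in\mathbb R^{w_\ell}$ and $w_{L+1}=1$. All weights, biases and noise variables are independent $\mathcal N(0,1)$.

Take all hidden widths equal to $w$, and let $P_{\rm full}$ be the law of $Y$ under this BNN. For $1\le k\le w$, form a partially stochastic network as follows.

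- Keep $k$ rows of $W$ stochastic with prior variance $w/k$, and set the other rows to zero.
- Keep the output bias stochastic.
- Freeze all other parameters at one draw from the prior, independent of the data.

Let $P_{\rm part}$ be the resulting law of $Y$. The factor $w/k$ is a layerwise version of the variance rescaling used by Daxberger et al. (2021) and Sharma et al. (2023). When $k=w$, the prior is unchanged.

**Theorem 2 (Freezing at Initialisation).** *For any unit vectors $x_1,\dots,x_N$ with Gram matrix $G$,*

$$
\mathbb E\big[\mathrm{KL}(P_{\rm full}\|P_{\rm part})+\mathrm{KL}(P_{\rm part}\|P_{\rm full})\big]\le C_L\Big(1+\frac{\|G\|_F^2}{k\sigma^4}\Big).
$$

*The expectation is over the frozen parameters, and $C_L$ depends only on $L$.*

By the chain rule, the first divergence is the cumulative excess log-loss of the partially stochastic network on data from the full one. For i.i.d. inputs, $\mathbb E\|G\|_F^2\le N+N^2m_2$. With isotropic inputs and fixed $L$ and $\sigma$, the excess per observation is thus

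$$O\big(1/N+1/k+N/(kd)\big).$$

It vanishes once $N,k\to\infty$ and the number $kd$ of stochastic weights is of larger order than $N$, whatever the size of the full network.

Our proof compares both networks with a common Gaussian law. Quantitative central limit theorems for networks (Favaro et al., 2025) average over the weights of every layer. We condition on the later layers and use only the randomness of $W$. The error associated with each pair of inputs then carries a factor $x_n\cdot x_m$, which produces $\|G\|_F^2$ in place of $N^2$.

## 6 When Does Partial Stochasticity Fail?

**Theorem 3 (Sharpness).** *Fix $0<\alpha<1$. Let the inputs be uniform on the sphere, let $N=\lfloor d^{1+\alpha}\rfloor$, and let $d\to\infty$. Take the supremum over binary classifiers satisfying (A2) and (A3) with $B=1$ and class probabilities at least $1/4$. For an absolute constant $C$,*

$$
\alpha/60\le\liminf\sup\Delta_N^{\rm in}\le\limsup\sup\Delta_N^{\rm in}\le C\alpha .
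$$

*The lower bound holds for a family with $w=\lfloor d^\alpha/\log d\rfloor$ and $T_0=O(1/w)$.*

Thus the exponent in Corollary 1(i) cannot be increased. The last sentence shows that the limit $dw$ in Corollary 1(ii) cannot be exceeded by a factor of order $\log d$.

The gap in Corollary 1 does not vanish merely because little uncertainty is left to represent. Other subsets fail in the same regime.

**Theorem 4 (Other Subsets Do Not Suffice).** *Assume (A1)–(A3), that class probabilities are at least $\eta$, and that $\mathbb E|g(z)-\mathbb E_zg|^2\ge v_0$. Fix $K,B$ and $\eta,v_0>0$, and let $N\to\infty$ with $Nm_2=O(1)$. Then $\liminf\Delta_N(S)>0$ in each of these cases.*

*(i) $\Theta_S$ consists of $o(N)$ i.i.d. standard Gaussian parameters independent of $\Theta_D$, and the output is locally Lipschitz in them with $\mathbb E\|\nabla_{\Theta_S}[g(Wx)]\|_F^2=O(1)$.*

*(ii) $w\le N^{o(1)}$, and $\Theta_S$ contains no entry of $W$.*

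Case (i) includes a standard Bayesian last layer of width $o(N)$. In case (ii), every later layer may be stochastic and arbitrarily large. Together they still cannot replace the input layer.

## 7 Discussion

Under our assumptions, the high-dimensional predictions of a fully Bayesian network are already available from its input layer. The result also bears on the poor mixing reported by Sharma et al. (2023). In the regime of Corollary 1, a sampler started from a posterior draw gives asymptotically correct average in-distribution predictions even if it never moves the deeper layers, provided it mixes over $W$.

The guarantees assume a well-specified model and average over data and sample sizes. They say nothing about distribution shift or the cost of sampling $W$, and they do not show that MAP training finds the right core. The rate in Theorem 1 is at best logarithmic in $N$, so that theorem should be read asymptotically. Convolutional input layers remain open.

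# Supplementary Materials

## A Proofs

We use two standard facts about the Hermite expansion $R=\sum_jR_j$ of a vector- or matrix-valued function on Gaussian space. If $z,z'$ are jointly Gaussian standard vectors with cross-covariance $\rho$ times the identity, then

$$\mathbb E\langle R(z),R(z')\rangle=\sum_j\rho^j\|R_j\|_{L^2}^2.$$

If $R$ has a square-integrable gradient, then $\mathbb E\|\nabla R\|_F^2=\sum_j j\|R_j\|_{L^2}^2$.

### A.1 How Far Can Information Move a Prediction?

**Lemma 2.** *Let $\Xi$ be a standard Gaussian vector, let $U$ be any random variable, and let $x,x'$ be i.i.d. and independent of $(\Xi,U)$. Let $F(\xi,x)$ be vector-valued, bounded and locally Lipschitz in $\xi$, with square-integrable Jacobian $\nabla F$ in $\xi$. Put*

$$h(U,x)=\mathbb E[F(\Xi,x)\mid U,x]-\mathbb E[F(\Xi,x)\mid x].$$

*Then*

$$
\mathbb E|h|^2\le4\sqrt{I(\Xi;U)\;\mathbb E\|\nabla F(\Xi,x)\nabla F(\Xi,x')^\top\|_F^2}.
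$$

*Proof.* Let $\Xi'$ be a copy of $\Xi$ independent of everything else, and set

$$\Xi_\theta=\Xi\sin\theta+\Xi'\cos\theta,\qquad \dot\Xi_\theta=\Xi\cos\theta-\Xi'\sin\theta.$$

These are independent standard Gaussians. Let $\mu_\theta=\mathbb E[\dot\Xi_\theta\mid\Xi_\theta,U]$. Integrating along the arc and then conditioning on $(\Xi_\theta,U,x)$ gives

$$
\mathbb E|h|^2=\mathbb E\langle F(\Xi,x)-F(\Xi',x),h\rangle
=\int_0^{\pi/2}\mathbb E\langle\nabla F(\Xi_\theta,x)\mu_\theta,h\rangle\,d\theta. \tag{5}
$$

The chain rule used here holds almost everywhere by Rademacher's theorem and Fubini's theorem.

A distribution with mean $\mu$ has KL divergence at least $|\mu|^2/2$ from the standard Gaussian. Hence

$$
\tfrac12\mathbb E|\mu_\theta|^2\le I(\dot\Xi_\theta;U\mid\Xi_\theta)\le I(\Xi,\Xi';U)=I(\Xi;U).
$$

Let $\Sigma_\theta=\mathbb E[\mu_\theta\mu_\theta^\top\mid\Xi_\theta]$. By Jensen's inequality its eigenvalues lie in $[0,1]$, so

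$$\mathbb E\|\Sigma_\theta\|_F^2\le\mathbb E\operatorname{tr}\Sigma_\theta\le2I(\Xi;U).$$

Let $A(\xi)=\mathbb E_x[\nabla F(\xi,x)^\top\nabla F(\xi,x)]$. Then $\|A(\xi)\|_F^2=\mathbb E_{x,x'}\|\nabla F(\xi,x)\nabla F(\xi,x')^\top\|_F^2$, and

$$
\mathbb E|\nabla F(\Xi_\theta,x)\mu_\theta|^2=\mathbb E\langle A(\Xi_\theta),\Sigma_\theta\rangle\le\sqrt{2I(\Xi;U)\,\mathbb E\|A(\Xi)\|_F^2}.
$$

Applying Cauchy–Schwarz in (5) gives the claim with constant $\sqrt2\,\pi^2/4<4$. ∎

### A.2 Proof of Lemma 1

Let $W^\circ$ consist of the rows of $W$ outside $V$. Condition on $V$, and apply Lemma 2 with

$$\Xi=W^\circ,\qquad U=\mathcal D_{<n},\qquad F(W^\circ,x)=g(Vx,W^\circ x).$$

Since $|x|=1$, the prior mean of $F$ is $\bar g(Vx)$. Its posterior mean is $p(\cdot\mid x,\mathcal D_{<n},V,g)$. The inputs are independent of $W$, so the mutual information is at most the entropy of the labels, which is at most $N\log K$.

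Write $J=\partial g/\partial v$ and $R=J^\top J$. Then

$$
\|\nabla F(W^\circ,x)\nabla F(W^\circ,x')^\top\|_F^2=(x\cdot x')^2\,\langle R(Wx),R(Wx')\rangle.
$$

By Jensen's inequality, we may average over $V$ inside the square root in Lemma 2. Given $x$ and $x'$, the vectors $Wx$ and $Wx'$ are standard Gaussians with correlation $x\cdot x'$. The expectation of the last display is therefore $\sum_jm_{j+2}\|R_j\|_{L^2}^2$.

The mean $R_0$ is the lower-right block of $M_g$, so $\|R_0\|_F^2=t_k(g)$. Also $\sum_j\|R_j\|_{L^2}^2\le b(g)$, and $m_{j+2}\le m_3+m_4$ for $j\ge1$. The sum is thus at most $m_2t_k(g)+(m_3+m_4)b(g)$. ∎

### A.3 Proof of Theorem 1

**Lemma 3.** *Let $N\ge2$, $k\ge0$ and $0<\eta\le1/K$. There is a set $\mathcal Q$ of maps from $\mathbb R^k$ to probability vectors with entries at least $\eta$, with $\log|\mathcal Q|\le K\sqrt N\log(3\sqrt N)$, such that every $g$ as in Lemma 1 has some $q\in\mathcal Q$ satisfying*

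$$
\|\bar g-q\|_{L^2}^2\le4\sqrt{b(g)}\,\frac{\log(k+2)}{\log N}+\frac2N+2K^2\eta^2 .
$$

*The last term can be omitted if the entries of $g$ are at least $\eta$.*

*Proof.* Let $p=\lfloor\log N/(2\log(k+2))\rfloor$. The $\mathbb R^K$-valued polynomials of degree at most $p$ in $k$ variables form a space of dimension at most $K(k+1)^p\le K\sqrt N$. Its $L^2$ unit ball has an $N^{-1/2}$-net of the stated size.

The Hermite expansion of $\bar g$ is part of that of $g$. Its terms of degree above $p$ therefore have total squared norm at most

$$\frac{\mathbb E\|\nabla g\|_F^2}{p+1}\le2\sqrt{b(g)}\,\frac{\log(k+2)}{\log N}.$$

Since $\|\bar g\|_{L^2}\le1$, some net point $r$ has $\|\bar g-r\|_{L^2}^2$ at most this quantity plus $1/N$.

Let $\Pi$ be Euclidean projection onto the probability vectors with entries at least $\eta$, and let $\mathcal Q$ consist of the maps $\Pi\circ r$. Projection is a contraction, so

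$$|\bar g-\Pi r|\le|\bar g-\Pi\bar g|+|\bar g-r|.$$

Comparison with $(1-K\eta)\bar g+\eta\mathbf 1$ gives $|\bar g-\Pi\bar g|\le K\eta$. This term is zero if the entries of $g$ are at least $\eta$. ∎

*Proof of Theorem 1.* For $q\in\mathcal Q$, define

$$Q_q(Y\mid X)=\mathbb E_V\prod_nq_{y_n}(Vx_n),$$

where $V$ is a standard Gaussian $k\times d$ matrix. Let $Q$ be the uniform mixture of the $Q_q$. It does not depend on $g$, so

$$
I(\Theta_D;Y\mid X)\le\mathbb E\,\mathrm{KL}(P_g\|Q)\le\log|\mathcal Q|+\mathbb E_g\min_q\mathbb E_X\mathrm{KL}(P_g\|Q_q). \tag{6}
$$

Fix $g$. Both $P_g$ and $Q_q$ are mixtures over a matrix $V$ with the same law. Joint convexity of KL, the chain rule, (2) and Lemma 1 give

$$
\begin{aligned}
\mathbb E_X\mathrm{KL}(P_g\|Q_q)
&\le\sum_n\mathbb E\,\mathrm{KL}\big(p(\cdot\mid x_n,\mathcal D_{<n},V,g)\,\|\,q(Vx_n)\big)\\
&\le\frac{2N}\eta\big(\delta(g)+\|\bar g-q\|_{L^2}^2\big).
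\end{aligned}
$$

Insert Lemma 3 and average over $g$, using Jensen's inequality and (A3). Because $\varepsilon\ge\log2/\log N$, both $1/N$ and $N^{-1}\log|\mathcal Q|$ are at most $C\varepsilon$. By (1),

$$\Delta_N^{\rm in}\le C\varepsilon/\eta+4K^2\eta .$$

The last term is absent when class probabilities are at least $\eta$, which proves the second claim. For the first, take $\eta=\sqrt\varepsilon$ if $\sqrt\varepsilon\le1/K$. Otherwise use $\Delta_N^{\rm in}\le\log K$. ∎

### A.4 Proof of Proposition 1

We pass from a coupling to a KL bound as in Polyanskiy and Wu (2016). Use the same $X$ and $V$ for both networks. Generate their label sequences $Y$ and $Y'$ one step at a time, maximally coupling the two conditional distributions at each step. By Lemma 1 and the triangle inequality,

$$
\mathbb P(y_n\ne y_n')\le\tfrac{\sqrt K}2\Big(\sqrt{\delta(g)}+\sqrt{\delta(g')}+\|\bar g-\bar g'\|_{L^2}\Big).
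$$

Each of $P_g$ and $P_{g'}$ is a mixture of products whose factors lie in $[\eta,1]$. Changing one label therefore changes $\ell=\log(P_g/P_{g'})$ by at most $2\log(1/\eta)$. Since $\mathbb E\,\ell(Y')\le0$,

$$
\mathbb E\,\mathrm{KL}(P_g\|P_{g'})\le\mathbb E[\ell(Y)-\ell(Y')]\le2\log(1/\eta)\sum_n\mathbb P(y_n\ne y_n').\qquad∎
$$

### A.5 Proof of Theorem 2

In (4), write $f(z^1)=z^{L+1}-b^{L+1}$. The next lemma is a form of tangent kernel concentration (compare Arora et al., 2019). We prove it because we need the rate uniformly in the correlation.

**Lemma 4.** *There is a continuous function $\kappa$ on $[-1,1]$, depending only on $L$, with the following property. Suppose all hidden widths are at least $k$. If $z,z'$ are standard Gaussian vectors with correlation $\rho$, independent of $f$, then*

$$\mathbb E\big(\nabla f(z)\cdot\nabla f(z')-\kappa(\rho)\big)^2\le C_L/k .$$

*Proof.* Here $O(k^{-1/2})$ denotes a random variable whose $L^q$ norm is at most $C_{L,q}k^{-1/2}$ for every finite $q$, uniformly in $\rho$. Primes mark quantities computed from $z'$.

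*Angles.* Let $a_\ell=(\sqrt{2/w_\ell}\,\phi(z^\ell),1)$. Let $r_\ell,r'_\ell$ be the lengths of $a_\ell,a'_\ell$, and let $\theta_\ell$ be the angle between them. Set $r_0=r_0'=1$ and $\theta_0=\bar\theta_0=\arccos\rho$. We claim that

$$r_\ell,\,r'_\ell=\sqrt{\ell+1}+O(k^{-1/2}),\qquad\theta_\ell=\bar\theta_\ell+O(k^{-1/2}), \tag{7}$$

where the angles $\bar\theta_\ell$ are continuous in $\rho$ and independent of the widths.

Suppose this holds at $\ell-1$. We may write

$$z_i^\ell=r_{\ell-1}\xi_i,\qquad z_i'^\ell=r'_{\ell-1}(\xi_i\cos\theta_{\ell-1}+\zeta_i\sin\theta_{\ell-1}),$$

with $\xi_i,\zeta_i$ i.i.d. standard Gaussians independent of the earlier layers. Replace the lengths by $\sqrt\ell$ and the angle by $\bar\theta_{\ell-1}$, and call the resulting i.i.d. pairs $(u_i,u_i')$. Since $\phi$ is Lipschitz, this moves $a_\ell$ and $a'_\ell$ by $O(k^{-1/2})$.

After the replacement, each squared length is an i.i.d. average with mean $\ell+1$, which proves the claim for the lengths. The squared distance $D^2$ between the two vectors is the average of $2(\phi(u_i)-\phi(u_i'))^2$. Call its mean $\bar D^2$.

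Each summand is at most $2(u_i-u_i')^2$. The identity $t=\phi(t)-\phi(-t)$ and symmetry give $\mathbb E(u_i-u_i')^2\le2\bar D^2$. Hence $D^2-\bar D^2=\bar D^2\,O(k^{-1/2})$, and so $D=\bar D+O(k^{-1/2})$. Normalising the two vectors gives

$$2\sin(\theta_\ell/2)=\bar D/\sqrt{\ell+1}+O(k^{-1/2}).$$

Define $\bar\theta_\ell$ by this equation without the error term. Both angles lie in $[0,\pi/2]$ because $\phi\ge0$. The map $\theta\mapsto2\sin(\theta/2)$ has a Lipschitz inverse there, which proves (7).

*Jacobians.* Let $\Lambda_\ell=\operatorname{diag}(\mathbf 1\{z_i^\ell>0\})$ and $S_\ell=(2/w_\ell)\operatorname{tr}(\Lambda_\ell \Lambda'_\ell)$. Given the earlier layers, $S_\ell$ is an average of bounded i.i.d. variables with mean $1-\theta_{\ell-1}/\pi$. By (7),

$$S_\ell=1-\bar\theta_{\ell-1}/\pi+O(k^{-1/2}).$$

Let $H_\ell$ be the Jacobian of $\sqrt{2/w_\ell}\,\phi(z^\ell)$ with respect to $z^1$, and put $A_\ell=H_\ell H_\ell'^\top$. Then $\operatorname{tr}A_1=S_1$, $\|A_1\|_F\le2/\sqrt k$, and

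$$A_{\ell+1}=(2/w_{\ell+1})\,\Lambda_{\ell+1}W^{\ell+1}A_\ell(W^{\ell+1})^\top \Lambda'_{\ell+1}.$$

Given $A_\ell$, each entry of $W^{\ell+1}A_\ell(W^{\ell+1})^\top-(\operatorname{tr}A_\ell)\,\mathrm{Id}$ is a centred quadratic Gaussian form with $L^q$ norm at most $C_q\|A_\ell\|_F$. The diagonal entries of $\Lambda_{\ell+1}$ and $\Lambda'_{\ell+1}$ are bounded by one. Induction therefore gives

$$\|A_\ell\|_F=O(k^{-1/2}),\qquad \operatorname{tr}A_{\ell+1}=S_{\ell+1}\operatorname{tr}A_\ell+O(k^{-1/2}).$$

Finally, $\nabla f(z)\cdot\nabla f(z')=W^{L+1}A_L(W^{L+1})^\top=\operatorname{tr}A_L+O(k^{-1/2})$. The lemma follows with $\kappa(\rho)=\prod_{\ell=0}^{L-1}(1-\bar\theta_\ell/\pi)$. ∎

*Proof of Theorem 2.* By homogeneity of $\phi$, the partially stochastic network is network (4) with $w_1=k$ and $f$ frozen. Lemma 4 thus applies to both networks with the same $\kappa$.

We use the martingale coupling of Eldan et al. (2020). Fix $f$, and realise $W$ as the endpoint of a matrix Brownian motion $(W_t)_{t\le1}$. By the Clark–Ocone formula,

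$$
F_n:=f(Wx_n)-\mathbb E_zf=\int_0^1v_n(t)\cdot(dW_t\,x_n),\qquad v_n(t)=\mathbb E[\nabla f(Wx_n)\mid W_t].
$$

The quadratic covariation of this martingale has rate $\tau_t(n,m)=G_{nm}\,v_n(t)\cdot v_m(t)$.

Let $W'$ be a conditionally independent copy of $W$ given $W_t$. Then

$$v_n(t)\cdot v_m(t)=\mathbb E[\nabla f(Wx_n)\cdot\nabla f(W'x_m)\mid W_t],$$

and the two arguments have correlation $tG_{nm}$. Put $\bar\tau_t(n,m)=G_{nm}\,\kappa(tG_{nm})$. Jensen's inequality and Lemma 4 give

$$\mathbb E\|\tau_t-\bar\tau_t\|_F^2\le C_L\|G\|_F^2/k, \tag{8}$$

where the expectation includes $f$. Letting all widths tend to infinity in (8) shows that $\bar\tau_t$ is positive semidefinite.

Let $s^2=\sigma^2/2$, and add an independent Brownian motion of variance $s^2$ to each coordinate of the martingale. By Lévy's characterisation, the endpoint is

$$F+s\xi=\int_0^1(\tau_t+s^2\mathrm{Id})^{1/2}\,d\beta_t$$

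for a standard Brownian motion $\beta$. The vector $\Gamma=\int_0^1(\bar\tau_t+s^2\mathrm{Id})^{1/2}d\beta_t$ has a Gaussian law that does not depend on $f$ or on the widths.

For symmetric $A,A'\succeq s^2\mathrm{Id}$, we have $\|A^{1/2}-A'^{1/2}\|_F\le\|A-A'\|_F/(2s)$. To see this, evaluate both differences between eigenvectors of $A$ and eigenvectors of $A'$. Itô's isometry and (8) now bound the quadratic Wasserstein distance:

$$\mathbb E_f\,\mathcal W_2^2(F+s\xi,\Gamma)\le C_L\|G\|_F^2/(k\sigma^2).$$

Let $f_1$ come from the full network and $f_2$ from the partially stochastic one. By the triangle inequality, the same bound, with a larger constant, holds between $F^{(1)}+s\xi$ and $F^{(2)}+s\xi$.

Adding the remaining noise of variance $s^2$ makes the KL divergence in either direction at most $\mathcal W_2^2/(2s^2)$, by joint convexity. Adding the independent term $(b^{L+1}+\mathbb E_zf_i)\mathbf 1$ increases it by at most $(\mathbb E_zf_1-\mathbb E_zf_2)^2/2$. This has expectation at most $2L$, because $\mathbb Ef_i(z)^2=L$. Hence

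$$\mathbb E\big[\mathrm{KL}(P_{f_1}\|P_{f_2})+\mathrm{KL}(P_{f_2}\|P_{f_1})\big]\le C_L\big(1+\|G\|_F^2/(k\sigma^4)\big),$$

where $P_f$ is the law of $Y$ given $f$. Since $P_{\rm full}=\mathbb E_{f_1}P_{f_1}$ and $P_{\rm part}=P_{f_2}$, convexity completes the proof. ∎

### A.6 Proof of Theorem 3

We need a rate–distortion bound of the kind used by Jeon and Van Roy (2022).

**Lemma 5.** *Let $\Theta_S$ consist of $s\le N$ i.i.d. standard Gaussian parameters, independent of $\Theta_D$. Suppose the output probability vector $\pi(\Theta,x)$ has entries at least $\eta$, is locally Lipschitz in $\Theta_S$, and satisfies $\mathbb E\|\nabla_{\Theta_S}\pi\|_F^2\le B'$. Then*

$$I(\Theta_S;Y\mid X,\Theta_D)\le\tfrac s2\log(N/s)+sB'/\eta .$$

*In particular, this is $o(N)$ when $s=o(N)$ and $B'/\eta$ is bounded.*

*Proof.* Write $\Theta_S=\sqrt{1-t}\,\Xi+\sqrt t\,\Xi'$, where $t=s/N$ and $\Xi,\Xi'$ are independent standard Gaussians. The information is at most

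$$I(\Theta_S;\Xi)+I(\Theta_S;Y\mid X,\Theta_D,\Xi).$$

The first term equals $\frac s2\log(1/t)$. For the second, compare with independent labels having probabilities $\mathbb E[\pi\mid\Xi,\Theta_D,x_n]$. By (2) and the Gaussian Poincaré inequality in $\Xi'$, it is at most $NtB'/\eta$. ∎

*Upper bound.* Take $k=\lceil(1+N/d)\log N\rceil$ in Theorem 1. By (3) and $N/d^2\to0$, we have $\varepsilon\to\alpha/(1+\alpha)$ uniformly over the class.

*Construction.* Let $w=\lfloor d^\alpha/\log d\rfloor$ and $p=\lceil2/\alpha\rceil$. Then $3\le p\le3/\alpha$, $wd=o(N)$ and $N=o(w^p)$. The later layers have a parameter tensor $A\in(\mathbb R^w)^{\otimes p}$ with i.i.d. standard Gaussian entries. Define

$$
h(z)=w^{-p/2}\langle A,z^{\otimes p}\rangle,\qquad g_1(z)=1-g_2(z)=\frac12+\frac{\sin h(z)}{4\sqrt p}.
$$

Both class probabilities are at least $1/4$. The Gaussian process $h$ has covariance $t^p$, where $t=z\cdot z'/w$. Its gradient has covariance

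$$C(z,z')=p\,t^{p-1}\mathrm{Id}/w+p(p-1)\,t^{p-2}z'z^\top/w^2,$$

whose trace is $p\,t^{p-1}(1+(p-1)/w)$. Implied constants below may depend on $p$.

When $z'=z$ is standard Gaussian, $t\to1$ in every $L^q$. Hence $\mathbb E|\nabla h|^4\le3p^2+o(1)$. Since $\|\nabla g\|_F^2\le|\nabla h|^2/(8p)$, condition (A3) holds with $B=1$ for large $d$.

For independent standard Gaussians $z,z'$, Isserlis' formula gives

$$
\begin{aligned}
T_0&\le\mathbb E(\nabla h(z)\cdot\nabla h(z'))^2\\
&\le\mathbb E\big[(\operatorname{tr}C(z,z'))^2+\|C(z,z')\|_F^2+\|C(z,z)\|_F\|C(z',z')\|_F\big].
\end{aligned}
$$

Each Frobenius norm is $O(w^{-1/2})$ in every $L^q$, and so is $z\cdot z'/w$. Therefore $T_0=O(1/w)$.

*Lower bound.* Let $s_n=\sin h(Wx_n)$ and $\hat s_n=\mathbb E[s_n\mid x_n,\mathcal D_{<n},W]$. Condition on $W$ and apply Lemma 2 with $\Xi=A$. The prior mean of $s_n$ is zero by symmetry, and the gradient kernel is at most $|Wx\cdot Wx'/w|^p$ in absolute value. Averaging over $W$ gives

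$$\mathbb E\hat s_n^2\le4\sqrt{N\log2\;\mathbb E(Wx\cdot Wx'/w)^{2p}}.$$

Given the inputs, $Wx\cdot Wx'/w$ is an average of $w$ i.i.d. variables with mean $x\cdot x'$ and uniformly bounded moments. Its $2p$th moment is thus $O(d^{-p}+w^{-p})=o(1/N)$. It follows that $\mathbb E\hat s_n^2\to0$ uniformly in $n\le N$. Also $\mathbb Es_n^2\to(1-e^{-2})/2>0.43$.

Additional conditioning on $W$ can only reduce mean squared error. The chain rule and Pinsker's inequality therefore give

$$
I(A,W;Y\mid X)\ge\frac1{8p}\sum_n\mathbb E(s_n-\hat s_n)^2\ge\frac{(0.43-o(1))N}{8p}.
$$

By Lemma 5, $I(W;Y\mid X,A)=o(N)$. Subtracting and using (1), we obtain

$$\liminf\Delta_N^{\rm in}\ge0.43/(8p)\ge\alpha/60.\qquad∎$$

### A.7 Proof of Theorem 4

We first show that $I(\Theta;Y\mid X)$ is of order $N$. Let $N_0=\lfloor cN\rfloor$, and apply Lemma 1 with $k=0$ and $N_0$ observations. Use $t_0(g)\le b(g)$ and $m_3,m_4\le m_2$. For a sufficiently small fixed $c\in(0,1)$ and every $n\le N_0$,

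$$
\mathbb E|p(\cdot\mid x_n,\mathcal D_{<n},g)-\mathbb E_zg|^2\le4B^2\sqrt{3N_0m_2\log K}\le v_0/2 .
$$

By orthogonality of conditional expectation, every predictor based on $(x_n,\mathcal D_{<n},g)$ has mean squared error at least $v_0/2$ for $g(Wx_n)$. This includes the full posterior predictive. The chain rule and (2) give

$$I(\Theta;Y\mid X)\ge N_0v_0/4. \tag{9}$$

In case (i), Lemma 5 gives $I(\Theta_S;Y\mid X,\Theta_D)=o(N)$. Subtract this from (9) and use (1).

In case (ii), apply Lemma 3 with $k=w$. No rotation is needed, and $\bar g=g$. Conditioning on $W$ in the argument for (6) gives

$$
I(\Theta;Y\mid X,W)\le\log|\mathcal Q|+\frac N\eta\,\mathbb E\min_{q\in\mathcal Q}\|g-q\|_{L^2}^2=o(N).
$$

The frozen parameters include $W$, so $N\Delta_N(S)\ge I(W;Y\mid X)\ge N_0v_0/4-o(N)$. ∎
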